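# A Sharp Lower Bound for the Maximum Deviation of the Spline Density Estimator When the Number of Knots Depends on the Data

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how far the maximum deviation of the cubic spline estimator of a positive Lipschitz density can be lowered by choosing the number of equal cells from the data. The choice is among $K\to\infty$ prescribed values in $[N,2N]$, where $N=n^{\delta+o(1)}$ and $1/3<\delta<1$. On the scale of the Gumbel limit, no rule gains more than $\log\log K+o_P(1)$, and an explicit rule gains this much for every such set of candidates. We also find the fluctuations of the least deviation. For polynomially many candidates in a window of length $o(N/\log N)$, they follow the convolution of a Gumbel law and a normal law with an explicit variance.

## Keywords

Spline Estimator, Maximum Deviation, Lower Bound, Gaussian Process, Rice Formula

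## 1. Introduction

This paper examines the limits of the approximation of Muminov and Soatov [1], who reduce the maximum deviation of the spline estimator to the maximum of a Gaussian process. Background on the estimator can be found in [2] [3]. In [1] the number of knots is fixed in advance. We ask how much smaller the deviation can become when it is chosen after seeing the sample.

Let $X_1,\dots,X_n$ be independent, with distribution function $F$, density $f$ on $[0,1]$ and empirical distribution function $F_n$. Throughout, $N=N(n)$ is an integer, $L=2\log N$, and

$$f\text{ is positive and Lipschitz on }[0,1],\qquad \frac{\log N}{\log n}\to\delta\in\left(\tfrac13,1\right).\tag{1}$$

For an integer $M\in[N,2N]$ put $\hat f_j=M\left(F_n(\frac{j+1}M)-F_n(\frac jM)\right)$. Let $S_M$ be the cubic spline that interpolates $F_n$ at the points $k/M$ and has $S_M'(0)=\hat f_0$, $S_M'(1)=\hat f_{M-1}$. Write

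$$S_M'(x)=\sum_{j=0}^{M-1}w_{M,j}(x)\hat f_j,\qquad \sigma_M^2(x)=\sum_jw_{M,j}^2(x),\qquad \xi_M=\sqrt{\frac nM}\max_{0\le x\le1}\frac{|S_M'(x)-f(x)|}{\sigma_M(x)\sqrt{f(x)}}.$$

With the constant $\mu$ defined below, set

$$l_M=\sqrt{2\log(\mu M)},\qquad \zeta_M=l_M\xi_M-l_M^2,\qquad R_M=\mu Me^{-\xi_M^2/2}.$$

The variable $\zeta_M$ is the one studied in [1]. For nonrandom $M$ it converges in law to a Gumbel variable $\Theta$, with $P(\Theta\le y)=\exp(-e^{-y})$. Equivalently, $R_M$ is asymptotically exponential. Small deviations correspond to large values of $R_M$.

The constants come from the spline on the whole line. Put $\sigma=\sqrt3-2$, $e_j=\frac{\sqrt3}2(\sigma^{|j|}+\sigma^{|j+1|})$, and

$$w_j(t)=e_j(1-t)(1-3t)+e_{j-1}t(3t-2)+6t(1-t)\mathbf 1_{\{j=0\}},\qquad 0\le t\le1,\ j\in\mathbb Z.\tag{2}$$

Extend these functions by $w_j(t+1)=w_{j-1}(t)$. Using the norm of $\ell^2(\mathbb Z)$, define

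$$a(t)=\frac{w(t)}{\|w(t)\|},\qquad v(t)=\|a'(t)\|,\qquad d_j=a_{j-1}-a_j,\qquad \kappa=\frac12\sum_jd_j^2,$$

$$\mu=\frac1\pi\int_0^1v(t)\,dt,\qquad \nu=\frac2{\pi\mu}\int_0^1\frac{v(t)}{\kappa(t)}\,dt.$$

Numerically, $\mu\approx0.59$ and $\nu\approx2.08$; these values are not used in the proofs.

Let $\mathcal M\subset[N,2N]$ be any nonrandom set of $K\to\infty$ integers, and let $Z$ be standard normal and independent of $\Theta$. In Section 2 we show (Theorem 5) that

$$\min_{M\in\mathcal M}\zeta_M=-\log\log K+o_P(1).$$

If moreover $\log K/\log N\to\alpha$ and $\mathcal M$ has diameter $o(N/\log N)$, then

$$\max_{M\in\mathcal M}R_M-\log K\xrightarrow{D}\Theta+\sqrt{\alpha\nu}\,Z-\frac{\alpha\nu}2.$$

Independent exponential variables would give $\Theta$ alone. Any fixed number of the $R_M$ are asymptotically independent, and yet a normal term appears when there are polynomially many of them in such a window.

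Both statements follow from an approximation valid for arbitrary $\mathcal M$ (Theorem 4). Theorem 6 gives the limit law of the least error over all $M\in[N,2N]$ when the errors are measured on a common scale. Theorem 7 shows that the bounds are attained without knowledge of $f$, and that every probability law is the limit law of $\zeta_{\hat N}$ for some data-dependent $\hat N\in\mathcal M$.

## 2. Statements and Proofs of the Main Results

Theorems 1–3 are auxiliary. The letters $c,C$ denote positive constants that may change from line to line.

The slopes $m_k=S_M'(k/M)$ satisfy $m_{k-1}+4m_k+m_{k+1}=3(\hat f_{k-1}+\hat f_k)$ for $0<k<M$, and

$$S_M'\left(\tfrac{k+t}M\right)=m_k(1-t)(1-3t)+m_{k+1}t(3t-2)+6\hat f_kt(1-t),\qquad0\le t\le1.$$

On the whole line the same equations have the solution $m_k=\sum_je_{j-k}\hat f_j$, which gives (2). Solving the $k$-th equation for $m_k$ defines a contraction of ratio $1/2$ in the supremum norm, and each iteration moves information by one index. Apply this to the finite system and to its difference from the infinite one. We obtain

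$$|w_{M,j}(x)|\le C2^{-|j-Mx|},\qquad |w_{M,j}(x)-w_j(Mx)|\le C2^{-M\min(x,1-x)}.\tag{3}$$

Also $\sum_jw_{M,j}=1$, so (3) gives $\sigma_M\ge c$. From $\sum_je_j=1$ and $e_j=e_{-1-j}$ we get

$$\sum_jw_j(t)=1,\qquad\sum_j\left(j+\tfrac12\right)w_j(t)=t.\tag{4}$$

Each $a_j$ is continuously differentiable, and smooth between the integers. It is bounded by $C2^{-|j-t|}$ together with its first two derivatives.

To compare two meshes, let $g_{\vartheta,\varepsilon,t}$ be the step function equal to $(1+\varepsilon)^{-1/2}a_j(t)$ on $[\vartheta+j(1+\varepsilon),\vartheta+(j+1)(1+\varepsilon))$, $j\in\mathbb Z$. It is a unit vector of $L^2(\mathbb R)$. Put

$$\psi_t(\theta,\beta)=\sum_jd_j^2(t)\,|\theta+j\beta|.$$

**Theorem 1.** We have $v\ge c$ and $\psi_t(\theta,\beta)\asymp|\theta|+|\beta|$ for $t\in[0,1]$. Let $t\in[0,1]$, $t'\in\mathbb R$, $-\frac12\le\varepsilon\le1$, $|\vartheta|\le\frac{1+\varepsilon}2$, and

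$$\rho=\langle g_{0,0,t},g_{\vartheta,\varepsilon,t'}\rangle,\qquad\Delta=|\vartheta|+|\varepsilon|+(t'-t)^2.$$

Then $1-|\rho|\asymp\min(1,\Delta)$ and $\rho\ge-1+c$. Uniformly as $\Delta\to0$,

$$2(1-\rho)=v^2(t)(t'-t)^2+\psi_t(\vartheta,\varepsilon)+o(\Delta),\qquad\|g_{\vartheta,\varepsilon,t}-g_{0,0,t}\|_{L^1}=O(|\vartheta|+|\varepsilon|).\tag{5}$$

**Proof.** If $v(t)=0$, then $w'(t)$ is a multiple of $w(t)$. The first identity in (4) forces $w'(t)=0$, which contradicts the second.

The sequence $a(t)$ is nonzero and vanishes at both ends, so at least two of the $d_j(t)$ are nonzero. Continuity and compactness now give the bounds on $v$ and $\psi$.

Let $\iota_j=\mathbf 1_{[j,\infty)}-\mathbf 1_{[j+\vartheta+j\varepsilon,\infty)}$. Then

$$(1+\varepsilon)^{1/2}g_{\vartheta,\varepsilon,t'}-g_{0,0,t}=\sum_jd_j(t')\iota_j+(g_{0,0,t'}-g_{0,0,t}).$$

For fixed $J$ and small $\Delta$, the $\iota_j$ with $|j|\le J$ have disjoint supports. The rest of the sum has $L^2$ norm at most $CJ2^{-J}\Delta^{1/2}$. Hence the sum has squared $L^2$ norm $\psi_t(\vartheta,\varepsilon)+o(\Delta)$, and its $L^1$ norm is $O(|\vartheta|+|\varepsilon|)$. The last bracket has squared $L^2$ norm $v^2(t)(t'-t)^2+o(\Delta)$ and supremum norm $O(\Delta^{1/2})$. The cross term is therefore $O(\Delta^{3/2})$, and (5) follows.

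Since $\rho$ is continuous and tends to zero uniformly as $|t'|\to\infty$, it remains to show that $|\rho|=1$ implies $\Delta=0$. For $j\ge1$,

$$w_j(t)=e_0\sigma^{j-1}\left[\sigma(1-t)(1-3t)+t(3t-2)\right],\qquad w_{-j}(t)=e_0\sigma^{j-1}\left[(1-t)(1-3t)+\sigma t(3t-2)\right].$$

The two brackets have no common zero. Thus each of our step functions jumps at every point of its grid on some half-line. If two of them agree up to sign, their grids coincide, so $\varepsilon=\vartheta=0$. Then (4) gives $t'=t$. Theorem 1 is proved.

Let $W$ be a two-sided Wiener process, and set

$$Z_{M,j}=\sqrt M\left(W(\tfrac{j+1}M)-W(\tfrac jM)\right),\qquad\eta_M(t)=\sum_{j\in\mathbb Z}a_j(t)Z_{M,j}=\int\sqrt M\,a_{\lfloor My\rfloor}(t)\,dW(y).$$

Put $B=\lceil L^3\rceil$ and introduce the blocks $I_b=\left[\frac{b-1}B+\frac BN,\frac bB-\frac BN\right]$, $1\le b\le B$. For $t\in MI_b$, let $\tilde\eta_M(t)$ be the same integral restricted to $[\frac{b-1}B,\frac bB]$. The families of restricted processes belonging to different blocks are independent.

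The supremum of a function is bounded by its initial value plus the integral of the modulus of its derivative. This gives

$$E\max_{MI_b}|\eta_M-\tilde\eta_M|\le CN2^{-B},\tag{6}$$

which is smaller than any power of $1/N$. Let $Y_M=\max_b\max_{MI_b}|\tilde\eta_M|$.

**Theorem 2.** Under (1), the sample and $W$ can be defined on one probability space so that, with probability tending to one,

$$\left|\max\left(\xi_M,\tfrac12\sqrt L\right)-\max\left(Y_M,\tfrac12\sqrt L\right)\right|\le N^{-c}\quad\text{for all }M\in[N,2N].$$

**Proof.** By the theorem of Komlós, Major and Tusnády [4], $\sqrt n(F_n-F)$ can be approximated uniformly, with error $O_P(n^{-1/2}\log n)$, by a Brownian bridge evaluated at $F$. Represent this process as $\int_0^x\sqrt f\,dW-F(x)\int_0^1\sqrt f\,dW$. Integration by parts and the Lipschitz condition give, uniformly in $M,j,x$,

$$\sqrt{\frac nM}\left(\hat f_j-f(x)\right)=\sqrt{f(x)}\,Z_{M,j}+(1+|j-Mx|)\,O_P\left(\sqrt{\frac Nn}\log n+\frac1{\sqrt N}+\sqrt{\frac n{N^3}}\right).$$

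By (1) and (3), uniformly in $M$,

$$\xi_M=\max_x\Big|\sum_j\frac{w_{M,j}(x)}{\sigma_M(x)}Z_{M,j}\Big|+O_P(N^{-c}).\tag{7}$$

On the blocks, (3) and (6) show that the sum in (7) equals $\tilde\eta_M(Mx)+O_P(N^{-1})$, uniformly in $M$ and $x$.

Outside the blocks, the terms with $|j-Mx|>B$ contribute $O_P(N^{-1})$. The cells of the other terms are covered by $O(B^2)$ intervals of length $1/N$ that do not depend on $M$ or $x$. The largest oscillation of $\sqrt N\,W$ on these intervals is $O_P(\sqrt{\log B})$. So outside the blocks the sum is $o_P(\sqrt L)$, uniformly in $M$ and $x$. Theorem 2 is proved.

Let $\bar\Phi$ be the standard normal tail, and define

$$\Gamma(\beta)=\frac1{\pi\mu}\int_0^1v(t)\int_{-\infty}^\infty2\bar\Phi\left(\tfrac12\sqrt{\psi_t(\theta,\beta)}\right)d\theta\,dt.$$

This function is even and continuous, and $\Gamma(\beta)\le Ce^{-c|\beta|}$ by Theorem 1. Since $\int_0^\infty\bar\Phi(\sqrt y)\,dy=\frac12$, we have $\Gamma(0)=2\nu$.

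It is also positive definite. Indeed, $2\bar\Phi(\frac12\sqrt y)=\frac2\pi\int_0^{\pi/2}e^{-y/(8\sin^2\omega)}d\omega$. Each $e^{-s\psi_t}$, $s>0$, is a product of Cauchy characteristic functions, and integration over $\theta$ preserves positive definiteness. Let $G$ be a centred stationary Gaussian process with covariance $\Gamma$, independent of $\Theta$.

Given numbers $\lambda_M$, define levels $u_M>0$ by $\mu Me^{-u_M^2/2}=\lambda_M$, and put

$$A_{M,b}=\Big\{\max_{MI_b}|\tilde\eta_M|>u_M\Big\},\qquad\Lambda(M_1,\dots,M_r)=\sum_{b=1}^BP(A_{M_1,b}\cap\dots\cap A_{M_r,b}).$$

**Theorem 3.** Let $1\le\lambda\le L$, and let the ratios $\lambda_M/\lambda$ be bounded away from zero and infinity. The following estimates hold uniformly in the indices.

1) $P(A_{M,b})=\lambda_M/B+O(\lambda^2/B^2)$.

2) $\Lambda(M,M')\le C\lambda/L$ for $M\ne M'$. If $\max_M|\lambda_M/\lambda-1|\to0$, then for each $M$ and all but $CL^4$ values of $M'$,

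$$\Lambda(M,M')=\frac\lambda L\left(\Gamma\left(L\log\frac M{M'}\right)+o(1)\right).$$

3) For each pair $M\ne M'$ and all but $CL^3$ values of $M''$, we have $\Lambda(M,M',M'')=o(1)$.

**Proof.** We have $u_M^2\sim L$ and $u_M-u_{M'}=O(L^{-1/2})$. Shifting the levels by $\pm1/N$ does not affect the assertions. So by (6) we may use $\eta_M$ in place of $\tilde\eta_M$. Write $u=u_M$.

We use two standard tools from [5]. The first is the Borell–Sudakov–Tsirelson inequality: a bounded centred Gaussian field $X$ with variances at most $s^2$ satisfies $P(\sup|X|>E\sup|X|+y)\le e^{-y^2/(2s^2)}$.

The second is the Rice formula with weights ([5], Theorem 6.4), in the following form. Let $U$ count the upcrossings of $u$ by $|\eta_M|$ in $[k,k+1]$. Let $H$ be the sure event, or an intersection of finitely many events that some $|\eta_{M'}|$ exceeds a fixed level on a fixed segment. Then

$$E[U\mathbf 1_H]=\frac{\lambda_M}{\pi\mu M}\int_0^1v(t)P_{k,t}(H)\,dt.\tag{8}$$

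Under $P_{k,t}$ (the Slepian model), $\eta_M(k+t)=u$, and $\chi=\eta_M'(k+t)/v(t)$ has density $ye^{-y^2/2}$ on $y>0$. The part of $W$ orthogonal to these two variables is independent of $\chi$ and keeps its law. The formula applies because the paths are continuously differentiable, $v>0$, and the weight is an increasing limit of bounded continuous functionals. Crossings of $-u$ are included by the symmetry $W\mapsto-W$.

By (8) and the normal tail at an endpoint, an exceedance in a given cell has probability $O(\lambda/N)$. Call two cells in $[0,1]$, of the same or of different meshes, *distant* if they are at least $B/N$ apart. Restricting the stochastic integrals to disjoint neighbourhoods, as in (6), shows that

$$P(\text{exceedances in both of two distant cells})\le C(\lambda/N)^2.\tag{9}$$

A cell contains at most four upcrossings, since on it $\eta_M^2=u^2$ is a polynomial equation of degree at most four.

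*Part 1.* Fix two cells of the mesh $M$, possibly equal, and suppose that they contain upcrossings $t<t'$. Let $c_0$ be a small constant. There are three cases.

- If $\eta_M(t)=-\eta_M(t')$, then $\frac12(\eta_M(t)-\eta_M(t'))$ has modulus $u$. Its variance is at most $1-c$ by Theorem 1.
- If the signs agree and $t'-t\ge c_0$, the same holds for $\frac12(\eta_M(t)+\eta_M(t'))$.
- If the signs agree, say both are positive, and $t'-t<c_0$, then $\eta_M$ is not concave on $[t,t']$. Hence $\eta_M(t)+c_1\eta_M''(t'')>u$ for some noninteger $t''\in[t,t']$ and any $c_1>0$. Since $\langle a,a''\rangle=-v^2$, the variance here is at most $1-2c_1(\min v^2-Cc_0)+Cc_1^2$. This is at most $1-c$ for small fixed $c_0,c_1$.

The suprema of these three fields over the relevant ranges have bounded expectations. So the two upcrossings occur with probability $O(N^{-1-c})$.

Let $U_b$ count the upcrossings in $MI_b$. Using (9) for distant cells and the last bound for the others, we get $EU_b(U_b-1)=O(\lambda^2/B^2)$. Therefore

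$$E|U_b-\mathbf 1_{A_{M,b}}|\le EU_b(U_b-1)+2\bar\Phi(u)=O(\lambda^2/B^2).\tag{10}$$

By (8), $EU_b=\lambda_M/B+O(\lambda B/N)$, and Part 1 follows.

*Part 2.* For $0\le k<M$, let $k'$ be an integer nearest to $kM'/M$, with ties rounded down. Put

$$\vartheta_k=\frac{Mk'-kM'}{M'},\qquad\varepsilon=\frac M{M'}-1,\qquad H_k(M')=\Big\{\max_{|t'|\le3B}|\eta_{M'}(k'+t')|>u_{M'}\Big\}.$$

In $\Lambda(M,M')$ replace $\mathbf 1_{A_{M,b}}$ by $U_b$. Then, for an upcrossing in cell $k$, replace $A_{M',b}$ by $H_k(M')$. By (10) and (9), these steps cost $O(\lambda^2/B)$, apart from the cells within $5B/N$ of a point $b/B$. Those cells contribute $O(\lambda B^2/N)$. Hence

$$\Lambda(M,M')=\frac{\lambda_M}{\pi\mu M}\sum_{k=0}^{M-1}\int_0^1v(t)P_{k,t}(H_k(M'))\,dt+O\left(\frac\lambda{L^2}\right).\tag{11}$$

The same formula holds for $\Lambda(M,M',M'')$, with the event $H_k(M')\cap H_k(M'')$.

The change of variable $y\mapsto My-k$ turns the kernels of $\eta_M(k+t)$ and $\eta_{M'}(k'+t')$ into $g_{0,0,t}$ and $g_{\vartheta_k,\varepsilon,t'}$. Thus, under $P_{k,t}$,

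$$\eta_{M'}(k'+t')=u\rho(t')+\chi\rho_1(t')+\eta^\perp(t').$$

Here $\rho$ is as in Theorem 1, and $\rho_1=\langle g_{\vartheta_k,\varepsilon,t'},\partial_tg_{0,0,t}\rangle/v(t)$. The centred Gaussian process $\eta^\perp$ satisfies $\rho_1^2+\operatorname{Var}\eta^\perp=1-\rho^2$, and its derivative has bounded variance.

Split the range of $t'$ into the $O(B\sqrt L)$ pieces $i\le\sqrt L(t'-t)\le i+1$, and put $D_i=\min\{L,\,L|\vartheta_k|+L|\varepsilon|+i^2\}$. If $D_i$ exceeds a large constant, then $1-|\rho|\asymp D_i/L$ on the $i$-th piece. An exceedance there requires

$$\chi\sup|\rho_1|+\sup|\eta^\perp|\ge cD_i/\sqrt L.$$

On that piece $\sup|\rho_1|$, the standard deviation of $\eta^\perp$, and $E\sup|\eta^\perp|$ are all $O(\sqrt{D_i/L})$. So an exceedance on the $i$-th piece has probability at most $Ce^{-cD_i}$, a bound that is trivial for bounded $D_i$. Summing over $i$ gives

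$$P_{k,t}(H_k(M'))\le Ce^{-cL(|\vartheta_k|+|\varepsilon|)}.\tag{12}$$

Next fix $t$, and suppose that $L\vartheta_k\to\theta$, $L\varepsilon\to\beta$ and $\lambda_M/\lambda_{M'}\to1$. Then $u(u_{M'}-u)\to0$. Write $\psi=\psi_t(\theta,\beta)$ and $t'=t+z/u$.

By (5), the vector $u(g_{\vartheta_k,\varepsilon,t}-g_{0,0,t})$ has squared $L^2$ norm tending to $\psi$ and $L^1$ norm tending to zero. It is therefore asymptotically orthogonal to the bounded functions $g_{0,0,t}$ and $\partial_tg_{0,0,t}$. Also $\partial_{t'}g_{\vartheta_k,\varepsilon,t'}\to\partial_tg_{0,0,t}$ in $L^2$, uniformly for bounded $z$. It follows that $u\rho_1(t')\to v(t)z$, that $u\eta^\perp(t)$ is asymptotically normal with variance $\psi$, and that $u(\eta^\perp(t')-\eta^\perp(t))\to0$ in probability, uniformly for bounded $z$. Together with (5), this gives

$$u\left(\eta_{M'}(k'+t')-u_{M'}\right)\xrightarrow{D}\chi v(t)z-\tfrac12v^2(t)z^2+\sqrt\psi\,Z-\tfrac12\psi$$

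as processes on compact sets of $z$, with $Z$ independent of $\chi$. Large values of $|z|$ are controlled by the bounds $Ce^{-cD_i}$.

The maximum of the limit over $z$ is $\chi^2/2+\sqrt\psi Z-\psi/2$, and $\chi^2/2$ is standard exponential. Consequently,

$$P_{k,t}(H_k(M'))\to E\min\left(1,e^{\sqrt\psi Z-\psi/2}\right)=2\bar\Phi\left(\tfrac12\sqrt\psi\right).\tag{13}$$

This is the tail dependence coefficient of Hüsler and Reiss [6].

Let $d=\gcd(M,M')$. As $k$ varies, $Mk'-kM'$ runs $d$ times through the multiples of $d$ in $[-M/2,M/2)$. So $L\vartheta_k$ runs $d$ times through a grid of step $h=Ld/M'$. Since $d\le|M-M'|$, we have $h\le L|\varepsilon|$. By (11) and (12),

$$\frac L\lambda\Lambda(M,M')\le C(1+L|\varepsilon|)e^{-cL|\varepsilon|}+\frac CL.\tag{14}$$

This proves the first assertion of Part 2.

If $d>N/L^2$, then $M'/M$ is a ratio of integers not exceeding $2L^2$. For a given $M$ this excludes at most $4L^4$ values of $M'$, and for the others $h\le1/L$. It suffices to prove the second assertion along sequences on which $L\varepsilon$ has a finite or infinite limit.

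If $L|\varepsilon|\to\infty$, it follows from (14) and the decay of $\Gamma$. If $L\varepsilon\to\beta$, then $L/\lambda$ times the main term of (11) is, up to a factor tending to one, a Riemann sum in $\theta$ with step $h$. By (12) and (13), it tends to $\Gamma(\beta)$. Part 2 is proved.

*Part 3.* Write $|x|_{\mathbb Z}$ for the distance from $x$ to $\mathbb Z$. By (14) we may assume that $|M-M'|\le NL^{-3/4}$. By the three-index form of (11) and by (12), we have $\Lambda(M,M',M'')\le C\lambda\omega+o(1)$. Here $\omega$ is the proportion of $k\in\{0,\dots,M-1\}$ for which both $|kM'/M|_{\mathbb Z}$ and $|kM''/M|_{\mathbb Z}$ are at most $L^{-3/4}$.

Put $Q=\lfloor L^{3/4}/2\rfloor$. The Fejér kernel $\sum_{|p|<Q}(1-|p|/Q)e^{2\pi ipx}$ is nonnegative, and it is at least $4Q/\pi^2$ when $|x|_{\mathbb Z}\le L^{-3/4}$. Averaging the product of two such kernels over $k$ gives

$$\omega\le CQ^{-2}\,\#\{(p,q):|p|,|q|<Q,\ pM'+qM''\equiv0\pmod M\}.$$

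A congruence with $q\ne0$ has at most $2|q|$ solutions $M''\in[N,2N]$. Excluding all of them removes at most $CL^3$ values. If $q=0$, then $p=0$, because $M'\ne M$ and $|p(M'-M)|<M$. For the remaining $M''$ we thus have $\lambda\omega=O(L^{-1/2})$. Theorem 3 is proved.

We now come to the main approximation.

**Theorem 4.** Assume (1). Let $\mathcal M\subset[N,2N]$ be a nonempty set of integers, and suppose that

$$\lambda\to\infty,\qquad\lambda\le L,\qquad\max_{M\in\mathcal M}|\lambda_M/\lambda-1|\to0,\qquad\sum_{M\in\mathcal M}e^{-\lambda_M}=O(1).$$

Put $G_M=\sqrt{\lambda/L}\;G(L\log M)$ and $\mathcal E_M=\exp(G_M-\nu\lambda/L)$. Then

$$P(R_M\le\lambda_M\text{ for all }M\in\mathcal M)=E\exp\Big(-\sum_{M\in\mathcal M}e^{-\lambda_M}\mathcal E_M\Big)+o(1).$$

**Proof.** Let $V=\#\{M\in\mathcal M:Y_M\le u_M\}$. A shift of $u_M$ by $O(N^{-c})$ changes $\lambda_M$ by $o(1)$. So by Theorem 2 it suffices to prove the formula for $P(V=0)$. Put

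$$s=\sum_Me^{-\lambda_M},\qquad p_M=e^{-\lambda_M}/s,\qquad\mathcal W=\sum_Mp_M\mathcal E_M.$$

Then $E\mathcal W=1$, and each moment of $\mathcal W$ is bounded in $n$.

For distinct $M_1,\dots,M_r$, let $\mathcal S$ be the event that $Y_{M_k}\le u_{M_k}$ for all $k\le r$, and let $O_b=\bigcup_kA_{M_k,b}$. Independence of the blocks gives $P(\mathcal S)=\prod_b(1-P(O_b))$. By Theorem 3 and the Bonferroni inequalities,

$$\log P(\mathcal S)=-\sum_k\lambda_{M_k}+\sum_{j<k}\Lambda(M_j,M_k)+O\Big(\sum_{i<j<k}\Lambda(M_i,M_j,M_k)\Big)+O(1/L).\tag{15}$$

In particular $EV\sim s$, so the theorem holds when $s\to0$. Passing to subsequences, we may assume that $s\ge c$. Then $\max p_M\le Ce^{-\lambda/2}$.

Draw indices $M_1,M_2,\dots$ independently from $(p_M)$, and write $E_p$ for expectation over them. Theorem 3 implies

$$E_p\left|\Lambda(M_1,M_2)-\operatorname{Cov}(G_{M_1},G_{M_2})\right|\to0,\qquad E_p\Lambda(M_1,M_2,M_3)\to0.\tag{16}$$

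Indeed, repeated indices contribute $O(\lambda e^{-\lambda/2})$. Distinct exceptional indices contribute at most $C(\lambda/L)\min(1,L^4e^{-\lambda/2})$. Both bounds tend to zero.

Relations (15) and (16) determine the factorial moments of $V$ asymptotically. These moments are of lognormal type and need not determine a law. We therefore also keep track of the variables responsible for their growth. This idea comes from the small subgraph conditioning method of Robinson and Wormald [7] and Janson [8].

Fix an integer $J$, and divide $\mathcal M$ into the classes $\mathcal M_i=\{M:\lfloor JL\log M\rfloor=i\}$, with masses $q_i=\sum_{M\in\mathcal M_i}p_M$. Call a class *heavy* if $q_i\ge J^{-2}$. For the at most $J^2$ heavy classes put

$$\phi_{i,b}=\sum_{M\in\mathcal M_i}\frac{p_M}{q_i}\mathbf 1_{A_{M,b}},\qquad T_i=\sum_b(E\phi_{i,b}-\phi_{i,b}),\qquad\bar G_i=\sum_{M\in\mathcal M_i}\frac{p_M}{q_i}G_M.$$

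Given $\mathcal S$, the blocks remain independent. If $\Pi$ is a product of one, two or three of the $\phi_{i,b}$ with the same $b$, then

$$E(\Pi\mid\mathcal S)=E\Pi-E(\Pi\mathbf 1_{O_b})+O(\lambda^2/B^2).$$

Sum over $b$, apply the Bonferroni inequalities to $\mathbf 1_{O_b}$, and use (16). With errors that tend to zero in probability over $M_1,\dots,M_r$, we obtain

$$E(T_i\mid\mathcal S)=\sum_{k\le r}\operatorname{Cov}(\bar G_i,G_{M_k})+o(1),$$

$$\operatorname{Cov}(T_i,T_j\mid\mathcal S)=\operatorname{Cov}(\bar G_i,\bar G_j)+o(1),\qquad\sum_bE(\phi_{i,b}^3\mid\mathcal S)=o(1).$$

The main terms are bounded. By Lyapunov's theorem, the conditional law of $T=(T_i)$ approaches the normal law with these means and covariances, in the bounded Lipschitz distance. That normal law is the law of $\bar G=(\bar G_i)$ under the measure with density proportional to $\prod_k\mathcal E_{M_k}$.

By (15), (16) and Theorem 3, the quantity $P(\mathcal S)\exp(\sum_k\lambda_{M_k})$ is bounded. It differs by $o(1)$ in probability from

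$$\exp\sum_{j<k}\operatorname{Cov}(G_{M_j},G_{M_k})=E\prod_k\mathcal E_{M_k}.$$

Write $(V)_r=V(V-1)\cdots(V-r+1)$ and sum over $M_1,\dots,M_r$. For every fixed $r\ge0$ and all uniformly bounded, uniformly Lipschitz functions $\Psi$, we get

$$E[(V)_r\Psi(T)]=E[(s\mathcal W)^r\Psi(\bar G)]+o(1).\tag{17}$$

Let $q_*$ be the total mass of the classes that are not heavy, and put

$$\Omega(x)=q_*+\sum_{i\text{ heavy}}q_i\exp(x_i-\nu\lambda/L).$$

The contribution to $\mathcal W$ of the classes that are not heavy has mean $q_*$. Its variance is at most $CJ^{-2}\sum_{i\in\mathbb Z}e^{-c|i|/J}\le C/J$. Within a heavy class the arguments of $G$ differ by at most $1/J$. Since $\Gamma$ is continuous, $E(\mathcal W-\Omega(\bar G))^2\to0$ as $J\to\infty$, uniformly in $n$.

Fix $A>1$, and let $\varphi(y)=\min\{1,(A+1-y)_+\}$ and $\Psi=\varphi\circ\Omega$. The Lipschitz constant of $\Psi$ is at most $A+1$. Letting first $n\to\infty$ and then $J\to\infty$ in (17), we find

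$$E[(V)_r\Psi(T)]=E[(s\mathcal W)^r\varphi(\mathcal W)]+o(1).$$

The case $r=0$ and Markov's inequality give $E(1-\Psi(T))\le1/A+o(1)$. Moreover,

$$\Big|\mathbf 1_{\{V=0\}}-\sum_{r<k}\frac{(-1)^r(V)_r}{r!}\Big|\le\frac{(V)_k}{k!},\qquad\Big|e^{-y}-\sum_{r<k}\frac{(-y)^r}{r!}\Big|\le\frac{y^k}{k!}\quad(y\ge0).$$

Since $\varphi(\mathcal W)=0$ for $\mathcal W\ge A+1$, it follows that

$$\limsup_{n\to\infty}\left|P(V=0)-Ee^{-s\mathcal W}\right|\le\frac2A+\frac{2\,(C(A+1))^k}{k!}.$$

Let $k\to\infty$ and then $A\to\infty$. Theorem 4 is proved.

**Theorem 5.** Assume (1), and let $\mathcal M\subset[N,2N]$ consist of $K\to\infty$ integers. Put $\Xi_n=\max_{M\in\mathcal M}R_M-\log K$.

1) The sequence $\Xi_n$ is tight, and $\min_{M\in\mathcal M}\zeta_M=-\log\log K+o_P(1)$. Hence every random $\hat N\in\mathcal M$ satisfies $\zeta_{\hat N}\ge-\log\log K+o_P(1)$.

2) If $\log K/\log N\to\alpha\in[0,1]$ and $\mathcal M$ has diameter $o(N/\log N)$, then $\Xi_n\xrightarrow{D}\Theta+\sqrt{\alpha\nu}\,Z-\alpha\nu/2$.

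3) Let $\mathcal M=\{N,\dots,N+K-1\}$. If $KL/N\to\tau\in(0,\infty)$, then

$$\Xi_n\xrightarrow{D}\Theta+\log\left(\frac1\tau\int_0^\tau e^{G(\beta)/\sqrt2-\nu/2}\,d\beta\right).$$

If $KL/N\to\infty$, then $\Xi_n\xrightarrow{D}\Theta$.

**Proof.** Apply Theorem 4 with $\lambda=\log K$ and $\lambda_M=\log K+y$. For every $y$,

$$P(\Xi_n\le y)=P(\Theta+\log\mathcal W\le y)+o(1),\qquad\mathcal W=\frac1K\sum_{M\in\mathcal M}\mathcal E_M.$$

We have $E\mathcal W=1$, and Jensen's inequality gives $\log\mathcal W\ge K^{-1}\sum_MG_M-\nu$. So $\log\mathcal W$ is tight, and therefore $\Xi_n$ is tight.

For $|y|=O(\log L)$, the inequality $\zeta_M\le y$ is equivalent to $\log R_M\ge-y-y^2/(2l_M^2)$, and $y^2/l_M^2\to0$. This gives Part 1.

In Part 2, the points $L\log M$ lie in an interval of length $o(1)$, and $\lambda/L\to\alpha/2$. Hence $\mathcal W\xrightarrow{D}\exp(\sqrt{\alpha\nu}Z-\alpha\nu/2)$.

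In Part 3 with finite $\tau$, we have $\lambda/L\to\frac12$, and the points $L\log(M/N)$ become uniformly distributed on $[0,\tau]$. Stationarity and mean square continuity of $G$ give the integral. If $KL/N\to\infty$, then $\operatorname{Var}\mathcal W\le CN/(KL)\to0$. Theorem 5 is proved.

So far each estimator has been standardized by its own number of cells. We now compare all of them on a common scale, by means of

$$\mathcal D_n=\sqrt{\frac nN}\min_{N\le M\le2N}\max_{0\le x\le1}\frac{|S_M'(x)-f(x)|}{\sigma_M(x)\sqrt{f(x)}}=\min_{N\le M\le2N}\sqrt{\frac MN}\,\xi_M.$$

**Theorem 6.** Under (1),

$$\mu Ne^{-\mathcal D_n^2/2}-\log N+2\log\log N\xrightarrow{D}\Theta+\sqrt\nu\,Z-\frac\nu2.$$

**Proof.** Fix $y$, put $\lambda=\log N-2\log\log N+y$, and define $u>0$ by $\mu Ne^{-u^2/2}=\lambda$. The event $\mathcal D_n\ge u$ means that $R_M\le\lambda_M$ for all $M$, where

$$\lambda_M=\lambda\,\frac MN\exp\frac{u^2(M-N)}{2M}.$$

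Let $\mathcal M=\{M:0\le M-N\le N(\log N)^{-3/2}\}$. Uniformly on this set,

$$\lambda_M-\lambda=(1+o(1))\frac{(M-N)\log^2N}N,\qquad\frac{\lambda_M}\lambda\to1,\qquad L\log\frac MN\to0.$$

Hence $\sum_{M\in\mathcal M}e^{-\lambda_M}\to e^{-y}$. By Theorem 4, the probability that $R_M\le\lambda_M$ for all $M\in\mathcal M$ tends to $E\exp(-e^{-y+\sqrt\nu Z-\nu/2})$.

For the other $M$ we have $\lambda_M-\lambda\ge c(M-N)\log^2N/N$. Use Theorem 2, and (15) with $r=1$ and the threshold $\min(\lambda_M,L)$. The probability that $R_M>\lambda_M$ for one of these $M$ is at most

$$C\sum_{M\notin\mathcal M}e^{-\min(\lambda_M,L)}+o(1)\le Ce^{-c\sqrt{\log N}}+\frac CN+o(1).$$

Theorem 6 is proved.

**Theorem 7.** Assume (1), and let $\mathcal M\subset[N,2N]$ consist of $K\to\infty$ integers.

1) There is a statistic $\hat N\in\mathcal M$, not depending on $f$, such that $R_{\hat N}=\max_{M\in\mathcal M}R_M+o_P(1)$. In particular, $\zeta_{\hat N}=-\log\log K+o_P(1)$. There is also a statistic $\hat N\in[N,2N]$, not depending on $f$, for which Theorem 6 holds with $\sqrt{\hat N/N}\,\xi_{\hat N}$ in place of $\mathcal D_n$.

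2) For every probability law on $\mathbb R$ there is a statistic $\hat N\in\mathcal M$, not depending on $f$, such that $\zeta_{\hat N}$ converges to this law.

**Proof.** Let $\tilde f$ be the maximum of $1/n$ and the histogram with $\lceil n^{1/3}\rceil$ equal cells. Bernstein's inequality gives $\sup|\tilde f-f|=O_P(n^{-1/3}\sqrt{\log n})$. Define $\hat\xi_M$, $\hat\zeta_M$ and $\hat R_M$ with $\tilde f$ in place of $f$.

By (7), $\max_M\xi_M=O_P(\sqrt L)$. Since $\delta>1/3$, it follows that $\hat\xi_M-\xi_M$, $\hat\zeta_M-\zeta_M$ and $\hat R_M/R_M-1$ are all $O_P(N^{-c})$, uniformly in $M$. Also $\max_MR_M=O_P(L)$ by Theorem 5. For Part 1 it is therefore enough to maximize $\hat R_M$ or to minimize $\sqrt M\hat\xi_M$, respectively.

For Part 2, let $M_1<M_2<\cdots$ be the elements of $\mathcal M$. Use (15) and Theorem 3 with $\lambda=1$ and arbitrary fixed $\lambda_{M_k}>0$. Together with Theorem 2, they show that $R_{M_1},\dots,R_{M_r}$ converge jointly to independent standard exponential variables, for each fixed $r$. Equivalently, $\zeta_{M_1},\dots,\zeta_{M_r}$ converge to independent Gumbel variables.

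Let $\mathcal Q$ be the quantile function of the prescribed law. Then $\mathcal Q(\exp(-\hat R_{M_1}))$ converges to that law. Choose $\hat N$ so that $\hat\zeta_{\hat N}$ is nearest to this value. The distance is at most the least distance to $\hat\zeta_{M_2},\dots,\hat\zeta_{M_r}$. The Gumbel law has full support, so this bound tends to zero in probability as first $n\to\infty$ and then $r\to\infty$. Theorem 7 is proved.

Thus the approximation of [1] does not extend to general data-dependent choices, even if $|\hat N-N|$ is bounded by a sequence that tends to infinity arbitrarily slowly. Theorems 5 and 6 give the exact amount that such a choice can gain among equal meshes with $N\le M\le2N$. They do not follow from the approximations for a single mesh in [1] [9], since the minimum is governed by the dependence among $K$ events of probability of order $1/K$. The closest work on data-dependent smoothing [10]–[12] bounds the deviation from above by its maximum over the smoothing parameter, and the limit laws for scan statistics [13] also concern such maxima. We know of no earlier limit law for the minimum over the number of knots.
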